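# Sharp Per-Source Sample Thresholds for Wasserstein Barycentric Graph Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a network from many heterogeneous sources is attractive when no single source has enough data. A recent framework fuses the sources through their Wasserstein barycenter, but its guarantees do not improve as sources are added. We determine when they can. Consider $M$ equally weighted, centered Gaussian graph-signal sources with $n$ samples each. Their edge weights lie in a fixed compact, full-dimensional set of connected weightings of a known $N$-node graph $G$. We study the squared Wasserstein error of the estimated barycenter and the excess risk of the learned Laplacian under the true barycenter. Both minimax risks have order $1/(Mn)$, up to logarithms, if and only if $G$ is $n$-flattenable, meaning that every Euclidean realization of its edge lengths can be reproduced in $\mathbb R^n$. Below this threshold every estimator loses a power of $M$. The risks still decay polynomially if $G$ is independent in the $n$-dimensional rigidity matroid, and otherwise they do not tend to zero. In the intermediate regime, weights confined to a small box of width $h$ cost an exponent of exact order $1/\log(1/h)$. For $n\ge N-1$, an unbiased estimator of the Gaussian transport map removes the logarithms. Constants depend on $G$ and the weight set.

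**Index Terms:** Graph signal processing, Wasserstein barycenter, minimax lower bounds, graph flattenability, rigidity.

## I. Introduction

Signals on networks are often collected at many sites, each with its own connectivity and only a few observations. Under the smooth-signal model [2], each site produces Gaussian vectors whose precision matrix is a graph Laplacian. A basic design question is whether additional sites can make up for a shortage of samples at each one.

Peng, Xia, Zhong and Shen [1], building on Lau and Liu [3], fuse such sources through their Wasserstein barycenter [4], [5] and learn a Laplacian from the result. Barycenters of graphs were also studied in [6]. With $M$ sources, $n$ samples per source and heterogeneity $\mathcal H$, Theorem IV.1 of [1] gives a Wasserstein error of order
$$\mathcal H^{1/2}(\log M/n)^{1/4}+(\log M/n)^{1/2}.$$
Corollary III.3 there gives an excess risk of order $n^{-1/2}$, up to logarithms. Neither bound decreases with $M$.

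When the source distributions are observed exactly, parametric rates in $M$ are known for Gaussian barycenters [7], [8]. For sampled sources, the closest results concern nonparametric distributions on the line. Bigot et al. [9] obtained risk bounds, and J. Peng et al. [10] showed that bounded sample sizes do not identify the barycenter. Bourarach, Heck and Patilea [11] found the minimax rates, which stay bounded away from zero for every fixed $n$. Group-size thresholds are known for finite mixtures [12], and random-matrix corrections are known for the Gaussian Wasserstein distance [13]. These results do not say how many samples a graph source must provide.

The answer comes from distance geometry. The $n$ samples of a source place the nodes in $\mathbb R^n$, and the likelihood depends only on the resulting edge lengths. Uhler [14] and Gross and Sullivant [15] developed this viewpoint for the existence of the maximum likelihood estimator in a single graphical model, where rigidity gives a sufficient condition. The rate in our problem is governed by a different invariant, the flattening dimension of Belk and Connelly [16]–[18].

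Our contributions, for a fixed graph and weight set as in Section II, are the following.

*(i) The threshold for the parametric rate.* The rate $1/(Mn)$ is attainable up to logarithms exactly when $G$ is $n$-flattenable. Otherwise every estimator is polynomially slower.

*(ii) The cost of heterogeneity.* Below that threshold, consistency as $M\to\infty$ is possible exactly when $G$ is independent in the $n$-dimensional rigidity matroid. In that case we determine the order of the lost exponent for weakly heterogeneous sources.

*(iii) Exact debiasing.* We estimate the Gaussian transport map without bias from $N-1$ samples. This gives the exact rate $1/(Mn)$ for $n\ge N-1$. On the complete graph with $N\ge3$, one sample fewer per source makes consistency impossible.

Section II sets up the problem, Section III states the results, and Section IV develops the analysis. Section V concludes, and the longer proofs are in the appendices.

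## II. Signal Models and Problem Formulation

We describe the sampling model, then the two losses, and finally the graph invariants that control them.

### A. Graph Signal Model

Let $G$ be a connected graph with $N\ge2$ nodes and edge set $E$. It lists the admissible edges, so $G=K_N$ means that nothing is known about the topology. Put $d=N-1$ and identify $\mathbf 1^\perp$ isometrically with $\mathbb R^d$. With $b_e\in\mathbb R^d$ the incidence vector of edge $e$, define
$$L_w=\sum_{e\in E}w_eb_eb_e^T,\qquad \tau(w)=\det L_w,\qquad \mathcal L_G=\{L_w:w\ge0,\ L_w\succ0\}.$$

**Assumption II.1.** The set $\mathcal W\subset[0,\infty)^E$ is compact, has nonempty interior, and satisfies $L_w\succ0$ for all $w\in\mathcal W$. Source $m\le M$ has an unknown weight vector $w_m\in\mathcal W$ and supplies $n$ samples from $\mathcal N(0,L_{w_m}^{-1})$. All samples are independent.

Weights may vanish, so the sources may have different topologies. Write $\mu_M=M^{-1}\sum_m\delta_{w_m}$. Unless stated otherwise, positive constants $c,C$ depend only on $G$ and $\mathcal W$ and may change between lines. We use $\|\cdot\|$ for the Frobenius norm and $|z|$ for the $\ell_1$ norm on $\mathbb R^E$.

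### B. Wasserstein Barycenter and Minimax Risk

The identity $\int_0^\infty\log(1+as^2)s^{-2}ds=\pi\sqrt a$ gives, for $\Sigma\succ0$,
$$g_\Sigma(w):=\operatorname{tr}(\Sigma^{1/2}L_w^{-1}\Sigma^{1/2})^{1/2}=\frac1\pi\int_0^\infty\big[\log\det(L_w+s^2\Sigma)-\log\det L_w\big]\frac{ds}{s^2}.\tag{1}$$
The matrix $T_\Sigma(w)=2\nabla_\Sigma g_\Sigma(w)$ is the optimal transport map, that is, the positive definite solution of $T\Sigma T=L_w^{-1}$ [5]. For a probability measure $\mu$ on $\mathcal W$, let $B(\mu)$ be the solution $\Sigma\succ0$ of
$$\int T_\Sigma\,d\mu=I.\tag{2}$$
The equally weighted barycenter of the sources is $\mathcal N(0,B(\mu_M))$ [4], [5].

As in [1], the graph learning risk is $R_\Sigma(L)=-\log\det L+\operatorname{tr}(\Sigma L)$. Let $L(\Sigma)$ be its minimizer over $\mathcal L_G$. With $B=B(\mu_M)$, the losses of a distribution $\hat{\mathbb P}$ and a Laplacian $\hat L\in\mathcal L_G$ are
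$$W_2^2\big(\hat{\mathbb P},\mathcal N(0,B)\big)\qquad\text{and}\qquad R_B(\hat L)-R_B(L(B)).$$
The second is the excess risk of [1] when the target equals the barycenter. For either loss, $\mathfrak M(M,n;\mathcal W)$ denotes the infimum over estimators of the worst expected loss over $w_1,\dots,w_M\in\mathcal W$.

Fix $\mathcal S=\{\Sigma:aI\preceq\Sigma\preceq a'I\}$, with $a>0$, containing $L_w^{-1}$ for every $w\in\mathcal W$.

**Lemma II.1.** Equation (2) has a unique solution, and it lies in $\mathcal S$. For $\Sigma\in\mathcal S$,
$$\|\Sigma-B(\mu)\|\le C\Big\|\int T_\Sigma\,d\mu-I\Big\|.\tag{3}$$
The map $L(\cdot)$ is locally Lipschitz. For $\hat\Sigma\in\mathcal S$, both $\mathcal N(0,\hat\Sigma)$ and $L(\hat\Sigma)$ have loss at most $C\|\hat\Sigma-B\|^2$.

*Proof.* Equation (2) is equivalent to $\Sigma=\int(\Sigma^{1/2}L_w^{-1}\Sigma^{1/2})^{1/2}d\mu$. The right side maps $\mathcal S$ into itself, so Brouwer's theorem gives a solution. By (1), the second derivative in a symmetric direction $K$ satisfies
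$$-\partial_K^2g_\Sigma(w)=\frac1\pi\int_0^\infty s^2\operatorname{tr}\big[((L_w+s^2\Sigma)^{-1}K)^2\big]ds\ge c\|K\|^2$$
on bounded sets of positive definite $\Sigma$. This strong concavity gives uniqueness and (3).

The Wasserstein loss is at most $\|\hat\Sigma^{1/2}-B^{1/2}\|^2\le C\|\hat\Sigma-B\|^2$. Optimality under scaling gives $\operatorname{tr}(\Sigma L(\Sigma))=d$, so the minimizers are locally bounded. Strong convexity of $-\log\det$ on bounded sets then yields
$$c\|L(\hat\Sigma)-L(B)\|^2\le R_B(L(\hat\Sigma))-R_B(L(B))\le\langle B-\hat\Sigma,L(\hat\Sigma)-L(B)\rangle.$$
This holds for any two matrices in a compact set of positive definite matrices, and it implies the remaining claims. $\square$

### C. Rigidity and Flattenability

For $X\in\mathbb R^{d\times n}$, let $D(X)=(\|X^Tb_e\|^2)_{e\in E}$ be the vector of squared edge lengths, and put $\mathcal C_n=D(\mathbb R^{d\times n})$. Since $G$ is connected, $|D(X)|$ is a positive definite quadratic form in $X$. Hence $\mathcal C_n$ is a closed cone. Moreover,
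$$\mathcal C_{n+1}=\mathcal C_n+\mathcal C_1,\qquad \mathcal C_n=\mathcal C_d\quad(n\ge d).\tag{4}$$
The cone $\mathcal C_d$ is a linear image of the positive semidefinite cone, so it is convex. It has nonempty interior because the matrices $b_eb_e^T$ are linearly independent.

**Definition II.1.** Set
$$r(G)=\min\{n:\mathcal C_n\text{ has nonempty interior}\},\qquad f(G)=\min\{n:\mathcal C_n=\mathcal C_d\}.$$

Clearly $r(G)\le f(G)\le N-1$. By Sard's theorem, $n\ge r(G)$ means that the Jacobian of $D$ generically has independent rows. This is independence in the $n$-dimensional rigidity matroid. The condition $n\ge f(G)$ is $n$-flattenability.

## III. Minimax Limits of Barycentric Graph Learning

The first theorem locates the thresholds, and the second quantifies the regime between them. Both hold for either loss.

**Theorem III.1.** Under Assumption II.1, the risk $\mathfrak M=\mathfrak M(M,n;\mathcal W)$ satisfies the following for all $M\ge3$ and $n\ge1$.

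(i) If $n<r(G)$, then $c\le\mathfrak M\le C$.

(ii) If $r(G)\le n<f(G)$, then $cM^{-\gamma_2}\le\mathfrak M\le CM^{-\gamma_1}$, for exponents $0<\gamma_1\le\gamma_2<1$ depending only on $G$ and $\mathcal W$.

(iii) If $n\ge f(G)$, then $c/(Mn)\le\mathfrak M\le C(\log M)^C/(Mn)$.

(iv) If $n\ge N-1$, then $c/(Mn)\le\mathfrak M\le C/(Mn)$.

**Theorem III.2.** Suppose $r(G)\le n<f(G)$. Fix $w^\circ\in(0,\infty)^E$ and put $\mathcal W_h=w^\circ+[-h,h]^E$. There are $c,C,h_0>0$, depending only on $G$ and $w^\circ$, such that for $0<h\le h_0$ and $M\ge3$,
$$c_h\,M^{-1+c/\log(1/h)}\le\mathfrak M(M,n;\mathcal W_h)\le C_h\,M^{-1+C/\log(1/h)}.$$
The positive factors $c_h,C_h$ may also depend on $h$.

[The upper bounds are proved in Section IV-A and Appendix A, and the lower bounds in Appendix D.]

**Remark III.1.** Known results evaluate the thresholds. One has $r(G)=1$ exactly for trees. Laman's theorem [19] says that $r(G)\le2$ exactly when every subgraph on $v\ge2$ nodes has at most $2v-3$ edges. The excluded minors for $f\le1,2,3$ are respectively $\{K_3\}$, $\{K_4\}$ and $\{K_5,K_{2,2,2}\}$, and $f(G)$ is at most the treewidth [16]. The square grid of side $2k+2$ has $f>k$ [18, Sec. 2]. This gives the following values.

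| Graph | Samples per source for consistency | Samples per source for rate $M^{-1+o(1)}$ |
|---|---|---|
| Tree | $1$ | $1$ |
| Cycle | $2$ | $2$ |
| $K_{3,3}$ | $2$ | $3$ |
| Square grid of even side $\sqrt N$ | $2$ | between $\sqrt N/2$ and $\sqrt N$ |
| $K_N$ | $N-1$ | $N-1$ |

All three regimes already occur on $K_{3,3}$, at $n=1,2,3$.

**Remark III.2.** Under Assumption II.1, part (iv) improves the Wasserstein rate $n^{-1/4}$ of [1] to $(Mn)^{-1/2}$, and the excess-risk rate $n^{-1/2}$ to $(Mn)^{-1}$. The lower bounds cover all estimators, and hence every choice of ambiguity radius and regularization. The pooled covariance, by contrast, has mean squared error $O(1/(Mn))$ even at $n=1$. The thresholds are therefore a price of choosing the barycenter as the target.

## IV. Theoretical Analysis

We first remove the bias of the transport map when $n\ge d$. We then express the barycenter equation through the sampling density for arbitrary $n$. Finally, we show that this equation depends on values of the density formula that the data never reach.

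### A. Unbiased Estimation of the Transport Map

Formula (1) extends holomorphically to complex symmetric $L_w$ and $\Sigma$ with positive definite real parts. Indeed, its bracket equals $\int_0^{s^2}\operatorname{tr}[(L_w+t\Sigma)^{-1}\Sigma]\,dt$, and $\|(L_w+t\Sigma)^{-1}\|\le C/(1+t)$. Thus $|g_\Sigma(w)|$ has a bound depending only on $d$, on $\|\Sigma\|$, and on lower bounds for the two real parts.

For $Y\in\mathbb R^{d\times d}$, let $Z$ have $d$ independent $\mathcal N(0,\Sigma^{-1})$ columns, and define
$$u_\Sigma(Y)=\mathbb E_Z\log\big(\det(Z+Y)^2\big),\qquad A_\Sigma(Y)=\frac2\pi\nabla_\Sigma\int_0^\infty[u_\Sigma(sY)-u_\Sigma(0)]\frac{ds}{s^2}.$$

**Lemma IV.1.** The matrix $A_\Sigma(Y)$ is positively homogeneous of degree one in $Y$. It extends holomorphically to $\operatorname{Re}\Sigma\succ0$, with $\|A_\Sigma(Y)\|\le C\|Y\|$ locally uniformly in $\Sigma$. If $Y$ has independent $\mathcal N(0,L_w^{-1})$ columns, then $\mathbb EA_\Sigma(Y)=T_\Sigma(w)$.

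*Proof.* The density of $Z$ is holomorphic in $\Sigma$ and locally dominated by a multiple of a real Gaussian density. Hence $u_\Sigma$ is holomorphic in $\Sigma$, and smooth and even in $Y$. In particular, $u_\Sigma(Y)-u_\Sigma(0)=O(\|Y\|^2)$ near zero.

Write $|\det(Z+Y)|$ as the product of the distances of each column from the span of its predecessors. Conditionally on the predecessors, each distance dominates the modulus of a Gaussian whose variance is bounded below. The negative part of the logarithm therefore has bounded expectation. Hadamard's inequality bounds the expected positive part by $C\log(2+\|Y\|)$. Altogether,
$$|u_\Sigma(Y)-u_\Sigma(0)|\le C\log(1+\|Y\|^2).$$
The integral defining $A_\Sigma$ is thus holomorphic and $O(\|Y\|)$, and Cauchy's estimate bounds its gradient. Rescaling $s$ gives homogeneity.

For real $\Sigma$, the columns of $Z+sY$ have covariance $\Sigma^{-1}+s^2L_w^{-1}$. Multiplicativity of the determinant gives
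$$\mathbb E[u_\Sigma(sY)-u_\Sigma(0)]=\log\det(I+s^2\Sigma L_w^{-1}).$$
Apply (1), differentiate, and continue analytically in $\Sigma$. $\square$

*Proof of the upper bound in Theorem III.1(iv).* Split each source into $\lfloor n/d\rfloor$ batches of size $d$. Let $\hat T(\Sigma)$ be the average of $A_\Sigma$ over all batches. Its mean is $\bar T(\Sigma)=\int T_\Sigma\,d\mu_M$. Its variance is at most $C/(Mn)$ on a fixed bounded complex neighborhood $\Omega$ of $\mathcal S$. The mean value inequality for holomorphic functions gives
$$\mathbb E\sup_{\mathcal S}\|\hat T-\bar T\|^2\le C\int_\Omega\mathbb E\|\hat T-\bar T\|^2\le C/(Mn).$$
Let $\hat\Sigma$ minimize $\|\hat T(\Sigma)-I\|$ over $\mathcal S$. Then $\|\bar T(\hat\Sigma)-I\|\le2\sup_{\mathcal S}\|\hat T-\bar T\|$, and Lemma II.1 finishes the proof. $\square$

### B. Representation for Arbitrary Sample Sizes

Let $\nu_n$ be the image of $(2\pi)^{-dn/2}dX$ under $D$. Its support is $\mathcal C_n$. Put $\phi_w(z)=\exp(-\langle w,z\rangle/2)$, so that $\int\phi_w\,d\nu_n=\tau(w)^{-n/2}$. For a signed measure $\sigma$ on $\mathcal W$, define
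$$H_\sigma(z)=\int\tau(w)^{n/2}\phi_w(z)\,d\sigma(w),\qquad z\in\mathbb R^E.$$
If $w\sim\mu$, the law $P_\mu$ of the $n$ samples has density $(2\pi)^{-dn/2}H_\mu(D(X))$.

Let $H$ be smooth, with derivatives decaying exponentially on $\mathcal C_d$. Define
$$\Lambda_\Sigma(H)=(2\pi)^{-d(n+2d)/2}\int_{\mathbb R^{d\times(n+2d)}}A_\Sigma(Y_{1:d})\,\big[\tau(-2\partial)^dH\big](D(Y))\,dY,\tag{5}$$
where $Y_{1:d}$ consists of the first $d$ columns. The polynomial $\tau$ is homogeneous of degree $d$, so the differential operator is homogeneous of order $\kappa=d^2$.

**Lemma IV.2.** For $\operatorname{Re}L_w\succ0$ and $j>0$,
$$\Lambda_\Sigma(\phi_w)=\tau(w)^{-n/2}T_\Sigma(w),\qquad \Lambda_\Sigma(H_\sigma)=\int T_\Sigma\,d\sigma,\qquad \Lambda_\Sigma(H(\cdot/j))=j^{(dn+1)/2}\Lambda_\Sigma(H).\tag{6}$$

*Proof.* We have $\tau(-2\partial)^d\phi_w=\tau(w)^d\phi_w$. Lemma IV.1 gives the first identity for real $w$, and analytic continuation extends it. The second follows by integration, and the third by substituting $Y=\sqrt j\,Y'$. $\square$

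The data see $H_\mu$ only on $\mathcal C_n$, whereas (5) reads it on $\mathcal C_d$. If the cones agree, no extrapolation is needed. If $\mathcal C_n$ is a proper subset with interior, polynomial extrapolation gives a bound with a loss of precision. Appendix A derives the upper bounds in this way.

### C. Dependence on Unobserved Edge Lengths

For lower bounds, we must exclude cancellation in (5) outside $\mathcal C_n$.

**Definition IV.1.** A *probe* is a function $H\ge0$ on $\mathbb R^E$ that vanishes on $\mathcal C_n$, is not identically zero on $\mathcal C_{n+1}$, and has the form $H=\int\phi_w\,dm(w)$. Here $m$ is a complex measure on $\mathbb C^E$ with all absolute moments finite, and $\operatorname{Re}w$ ranges over a compact subset of $(0,\infty)^E$.

Every smooth compactly supported function has such a representation, by Fourier inversion applied to $H/\phi_w$ for a fixed $w>0$.

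**Proposition IV.1.** For every probe $H$, the real analytic map $\Sigma\mapsto\Lambda_\Sigma(H)$ is not identically zero on the positive definite cone.

[See Appendix B.]

We need this nonvanishing at an actual barycenter, and in a direction that affects the learned graph. Let $J_\mu$ be the derivative of $\Sigma\mapsto-\int T_\Sigma\,d\mu$ at $B(\mu)$. By the proof of Lemma II.1, it is a self-adjoint positive definite operator on symmetric matrices.

**Proposition IV.2.** Let $\mathcal W_0\subset\mathcal W\cap(0,\infty)^E$ be a closed box with nonempty interior, and let $H$ be a probe. There is an interior point $w_*$ of $\mathcal W_0$, with Laplacian $L_*$, having the following property. For each open neighborhood $\mathcal U$ of $L_*^{-1}$, some probability measure $\mu$ on $\mathcal W_0$ with density bounded below satisfies
$$B(\mu)\in\mathcal U,\qquad\langle K_\mu,\Lambda_{B(\mu)}(H)\rangle\ne0,\qquad\text{where }K_\mu=J_\mu^{-1}L_*.$$

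[See Appendix C.]

## V. Conclusion

For a fixed graph and a compact, full-dimensional class of connected Gaussian sources, two geometric invariants decide what additional sources can achieve. Rigidity independence decides whether barycentric graph learning is consistent as $M$ grows. Flattenability decides whether it reaches the parametric exponent. On grids, the two requirements differ by a factor of order $\sqrt N$.

### Future Directions

We have not determined whether the logarithms are needed for $f(G)\le n<N-1$, or the exact exponent in the intermediate regime. The dependence of the constants on $N$ is not tracked. The estimator of Appendix A searches a large net, and an efficient replacement would be useful.

## Appendix A: Proof of the Remaining Upper Bounds

A constant estimator gives the upper bound in Theorem III.1(i). In view of part (iv), we may assume $r(G)\le n<d$.

We use three facts about a polynomial of degree $O(k)$ in fixed dimension.

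- On a fixed convex body, its gradient is at most $Ck^2$ times its supremum (Markov's inequality [20]).
- Consequently, its supremum on an ellipsoid is at most $Ck^C$ times its mean absolute value there.
- If it is bounded by $1$ on the unit ball, it is bounded by $(2\|z\|)^{\deg}$ outside. This is Chebyshev's inequality applied along lines.

*Step 1 (Taylor approximation).* Let $\sigma$ have total variation at most $2$. For $\rho\ge1$, put $\mathcal K_\rho=\{z\in\mathcal C_d:|z|\le\rho\}$. Since $\langle w,z\rangle\ge c|z|$ on $\mathcal W\times\mathcal C_d$,
$$|\partial^\alpha H_\sigma(z)|\le Ce^{-c|z|}\qquad(z\in\mathcal C_d,\ |\alpha|\le\kappa).\tag{7}$$
Let $p$ be the Taylor polynomial of $H_\sigma$ at zero, of degree $k+\kappa$. The remainder formula for the exponential gives a constant $C_1$ such that, for $k\ge C_1\rho$,
$$\sup_{\mathcal K_\rho}|\partial^\alpha(H_\sigma-p)|\le C(C_1\rho/k)^k\qquad(|\alpha|\le\kappa).\tag{8}$$

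*Step 2 (density estimation).* We use the usual entropy argument for analytic mixtures (cf. [21]). Take $\rho$ and $k$ to be suitable large multiples of $\log M$. By (7) and (8), every $H_\mu$ is within $C/M$, in $L^1(\nu_n)$, of a fixed linear space of dimension $O((\log M)^{|E|})$. A volume bound gives a $C/M$-net $P_1,\dots,P_Q$ within the family $\{P_\mu\}$, with $\log Q\le C(\log M)^{|E|+1}$.

Let $\hat P$ be the empirical law of the $M$ sample blocks. Let $\mathcal A$ consist of the sets on which one net density exceeds another. Choose the net element $P_{\hat\mu}$ closest to $\hat P$ uniformly over $\mathcal A$. Yatracos's deterministic inequality [22] states that
$$\|P_{\hat\mu}-P_{\mu_M}\|_1\le3\min_i\|P_i-P_{\mu_M}\|_1+4\max_{S\in\mathcal A}|\hat P(S)-P_{\mu_M}(S)|.$$
The blocks are independent and $\mathbb E\hat P=P_{\mu_M}$. By Hoeffding's inequality, with probability at least $1-1/M$ the measure $\sigma=\hat\mu-\mu_M$ satisfies
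$$\int|H_\sigma|\,d\nu_n\le\delta:=C(\log M)^C/\sqrt M.\tag{9}$$
We use $\hat\Sigma=B(\hat\mu)$. By (3) and (6), its error is at most $C\sup_{\Sigma\in\mathcal S}\|\Lambda_\Sigma(H_\sigma)\|$. The exceptional event contributes $C/M$ to the risk, and bounded values of $M$ are absorbed into the constants.

*Step 3 (extrapolation).* Apply the second polynomial fact to $p\circ D$ on the ellipsoid $|D(X)|\le\rho$. With (8) and (9), this gives
$$\sup_{\mathcal C_n\cap\mathcal K_\rho}|p|\le Ck^C\big(\delta+(C_1\rho/k)^k\big).$$
The set $\mathcal C_n\cap\mathcal K_\rho$ contains a ball of radius $c\rho$. Extending the bound to $\mathcal K_\rho$ therefore costs at most $C\Gamma^k$, for a constant $\Gamma>1$. If $n\ge f(G)$, the two sets coincide and we take $\Gamma=1$.

Set $\rho=k/(e\Gamma C_1)$. Use Markov's inequality and (8) on $\mathcal K_\rho$, and (7) outside it. Then (5) gives
$$\sup_{\Sigma\in\mathcal S}\|\Lambda_\Sigma(H_\sigma)\|\le Ck^C(\Gamma^k\delta+e^{-ck}).$$
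If $\Gamma=1$, take $k$ to be a large multiple of $\log(1/\delta)$, which gives $C\delta\log^C(1/\delta)$. Otherwise take $k=\lfloor\log(1/\delta)/(2\log\Gamma)\rfloor$, which gives $C\delta^c$. These are the upper bounds in parts (iii) and (ii).

*Step 4 (small boxes).* Let $\mathcal W=\mathcal W_h$. The constants in this step are uniform for small $h$. Now take $p$ to be the Taylor polynomial of $H_\sigma/\phi_{w^\circ}$ of degree $k+\kappa$. Choose $c$ with $\phi_{w^\circ}(z)\le e^{-2c|z|}$ for $z\ge0$. For $h\le c$ we have $\sum_{i>k}(h|z|)^i/i!\le(h/c)^ke^{c|z|}$. Hence
$$|\partial^\alpha(H_\sigma-\phi_{w^\circ}p)(z)|\le C^kh^ke^{-c|z|}\qquad(z\ge0,\ |\alpha|\le\kappa,\ k\ge1).$$
With (9), this yields $\int_{|z|\le k}|p|\,d\nu_n\le C^k(\delta+h^k)$. The three polynomial facts then give, for all $z$,
$$|\partial^\alpha p(z)|\le C^k(1+|z|/k)^{k+\kappa}(\delta+h^k).$$
Since $(1+|z|/k)^{k+\kappa}e^{-c|z|}\le C^k$, it follows that $\|\Lambda_\Sigma(H_\sigma)\|\le C^k(\delta+h^k)$. The choice $k=\lceil\log(1/\delta)/\log(1/h)\rceil$ bounds this by $C\delta^{1-C/\log(1/h)}$. Squaring and absorbing the logarithms into the exponent and $C_h$ proves the upper bound in Theorem III.2. $\square$

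## Appendix B: Proof of Proposition IV.1

Analyticity follows from Lemma IV.1. Since $g_\Sigma$ is homogeneous of degree $1/2$ in $\Sigma$, we have $\langle\Sigma,T_\Sigma\rangle=g_\Sigma$. If the map vanished identically, (6) would give
$$\int\tau(w)^{-n/2}g_\Sigma(w)\,dm(w)=0\qquad\text{for all }\Sigma\succ0.\tag{10}$$
The factor $\tau^{-n/2}$ is bounded on the support of $m$, because $|\tau(w)^{-n/2}|\le\int\phi_{\operatorname{Re}w}\,d\nu_n$.

Fix a unit vector $v$, and put $\Sigma_t=I-vv^T+t^2vv^T$. The matrix determinant lemma and a change of variable in (1) give
$$\frac{g_{\Sigma_t}(w)-g_{\Sigma_0}(w)}t=\frac1\pi\int_0^\infty\log\big(1+s^2\zeta(s/t)\big)\frac{ds}{s^2},\qquad\zeta(s)=v^T(L_w+s^2\Sigma_0)^{-1}v.$$
On the support of $m$ we have $\operatorname{Re}\zeta>0$ and $|\zeta|\le C$. The logarithm is therefore bounded in modulus by $C\log(1+s^2)$. In particular, (1) also converges at $\Sigma_0$, and (10) extends to $\Sigma_0$.

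A Schur complement shows that $\zeta(s)\to1/(v^TL_wv)$ as $s\to\infty$. The difference quotient thus converges boundedly to $(v^TL_wv)^{-1/2}$ as $t\downarrow0$. We conclude that
$$0=\int\tau(w)^{-n/2}(v^TL_wv)^{-1/2}\,dm(w)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}\int H\big(z+s^2D(v)\big)\,d\nu_n(z)\,ds,$$
where the second equality is Gaussian integration. The last integrand is continuous and nonnegative, so it vanishes for all $z\in\mathcal C_n$ and $s\in\mathbb R$. Since $v$ was arbitrary, (4) shows that $H=0$ on $\mathcal C_{n+1}$. This contradicts the definition of a probe. $\square$

## Appendix C: Proof of Proposition IV.2

The existence of a probe forces $d\ge2$. Fix a spanning tree, and let $(a_e)$ be the basis dual to its incidence vectors. Up to sign, $a_e$ is the centered indicator of one side of the cut defined by $e$. Two distinct tree edges have disjoint sides $S,S'$, so $a_e^Ta_{e'}=\pm|S||S'|/N\ne0$.

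For a symmetric matrix $V$ and distinct tree edges $e,e'$, write $V[e,e']=(a_e\ a_{e'})^TV(a_e\ a_{e'})$. Call $\Sigma\succ0$ *regular* if $a_e^T\Sigma a_{e'}\ne0$ for all such pairs.

*Step 1 (two independence statements).* Let $\Sigma$ be regular, and let $\mathcal F_\Sigma$ be the span, on $\mathcal W_0$, of $1$ and the entries of $T_\Sigma(\cdot)$. We claim the following.

(a) The function $1$ and the upper triangular entries of $T_\Sigma$ are linearly independent.

(b) Suppose no $K[e,e']$ is a multiple of $\Sigma[e,e']$. If $\partial_K\partial_Vg_\Sigma\in\mathcal F_\Sigma$, then $V$ is a multiple of $\Sigma$.

An element of $\mathcal F_\Sigma$ is a constant plus $\partial_Ug_\Sigma$ for a symmetric $U$. Any linear identity among the functions above extends analytically to the convex cone $\{w:L_w\succ0\}$. Its constant term vanishes, because $g_\Sigma$ and its $\Sigma$-derivatives are homogeneous of degree $-1/2$ in $w$.

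Set the weights off the tree to zero, put $w_e=x^{-2}$ and $w_{e'}=y^{-2}$ with $x,y>0$, and send the other tree weights to infinity. Then $L_w^{-1}\to x^2a_ea_e^T+y^2a_{e'}a_{e'}^T$. Writing $S=\Sigma[e,e']$, we obtain
$$g_\Sigma\to\sqrt Q,\qquad Q=S_{11}x^2+S_{22}y^2+2\sqrt{\det S}\,xy.$$
The derivatives in $\Sigma$ also converge, by the complex bound of Section IV-A and Vitali's theorem.

Since $S_{12}\ne0$, the map from $S$ to the coefficients of $Q$ has invertible derivative. It is also homogeneous of degree one. Hence $\partial_UQ=\lambda Q$ holds exactly when $U[e,e']=\lambda S$. Taking $\lambda=0$ for every pair proves (a).

For (b), an identity $\partial_K\partial_Vg_\Sigma=\partial_Ug_\Sigma$ becomes
$$(\partial_KQ)(\partial_VQ)=2Q\,(\partial_K\partial_VQ-\partial_UQ).$$
The form $Q$ is positive definite, so it is irreducible in $\mathbb R[x,y]$. It does not divide $\partial_KQ$, so it divides $\partial_VQ$. Thus every $V[e,e']$ is a multiple of $\Sigma[e,e']$. The diagonal entries force all these multiples to agree, which proves (b).

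*Step 2 (admissible priors).* Choose an interior point $w_*$ such that $\Sigma_*=L_*^{-1}$ is regular and the numbers $a_e^T\Sigma_*a_e/\|a_e\|^2$ are distinct. Each requirement is the nonvanishing of a rational function of $w_*$. None of these functions is identically zero, as is seen by letting $L_w^{-1}\to a_ea_e^T$. Such a point therefore exists.

Call $\mu$ *admissible* if it has a density bounded below on $\mathcal W_0$, the matrix $B(\mu)$ is regular and lies in $\mathcal U$, and no $K_\mu[e,e']$ is a multiple of $B(\mu)[e,e']$.

At $\mu=\delta_{w_*}$, differentiating $T\Sigma T=\Sigma_*$ gives $J_\mu^{-1}U=\Sigma_*U+U\Sigma_*$, so $K_\mu=2I$. By continuity, priors with density bounded below that are weakly close to $\delta_{w_*}$ are admissible. Admissibility also persists under $\mu\mapsto(1+\omega)\mu$ when $\omega$ has mean zero and small supremum norm.

*Step 3 (moving the barycenter).* Let $\mu$ be admissible and let $\Sigma'$ be close to $B(\mu)$. By (a), the Gram matrix of the generators of $\mathcal F_{\Sigma'}$ in $L^2(\mu)$ is invertible, and it is continuous in $\Sigma'$. So the equations
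$$\int\omega\,d\mu=0,\qquad\int T_{\Sigma'}\,\omega\,d\mu=I-\int T_{\Sigma'}\,d\mu$$
have a uniformly small solution $\omega\in\mathcal F_{\Sigma'}$. The prior $(1+\omega)\mu$ is admissible and has barycenter $\Sigma'$. Admissible barycenters thus fill an open set. By Proposition IV.1, we may choose an admissible $\mu$ such that $U=\Lambda_\Sigma(H)\ne0$ at $\Sigma=B(\mu)$.

*Step 4 (moving the direction).* If $\langle K_\mu,U\rangle\ne0$, we are done. Otherwise $V=J_\mu^{-1}U$ is nonzero and orthogonal to $L_*$, so it is not a multiple of $\Sigma$. Let $\omega$ be the residual of $\partial_{K_\mu}\partial_Vg_\Sigma$ after projection onto $\mathcal F_\Sigma$ in $L^2(\mu)$. It is continuous, and it is nonzero by (b).

For small $t$, the prior $\mu_t=(1+t\omega)\mu$ is admissible and still has barycenter $\Sigma$. Moreover,
$$\frac d{dt}\Big|_{t=0}\langle L_*,J_{\mu_t}^{-1}U\rangle=2\int\omega\,\partial_{K_\mu}\partial_Vg_\Sigma\,d\mu=2\int\omega^2d\mu>0.$$
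Any small $t\ne0$ gives the required prior. $\square$

## Appendix D: Proof of the Lower Bounds

We use the method of two priors together with polynomial approximation, as is customary in functional estimation [23].

*Step 1 (reduction to a scalar).* Let $w_*$ be an interior point of $\mathcal W$, and put $\theta(\mu)=\langle L_*,B(\mu)\rangle$. Choose a small open neighborhood $\mathcal U$ of $L_*^{-1}$ on which all edge weights of $L(\Sigma)$ are positive. We claim that every estimator defines a statistic $\hat\theta$ with
$$\text{loss}\ge c\min\{1,|\hat\theta-\theta(\mu_M)|^2\}\qquad\text{whenever }B=B(\mu_M)\in\mathcal U.\tag{11}$$

For the Wasserstein loss, take $\hat\theta=\int x^TL_*x\,d\hat{\mathbb P}$. Its square root is Lipschitz in $W_2$, which gives (11).

For the excess risk, take $\hat\theta=\langle L_*,\hat L^{-1}\rangle$. Optimality gives $\langle L(B)^{-1},L_w\rangle=\langle B,L_w\rangle$ for every $w$. Hence $\theta(\mu_M)=\langle L_*,L(B)^{-1}\rangle$. The loss equals $\sum_i(\lambda_i-1-\log\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $L(B)^{-1}\hat L$. This is at least $c\min\{1,\|\hat L-L(B)\|^2\}$, and (11) follows.

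Now compare the configurations in which all sources equal $w_*$ or all equal $(1+c/\sqrt{Mn})w_*$. For small $c$, their Kullback–Leibler divergence is at most $1/2$, and their values of $\theta$ differ by order $(Mn)^{-1/2}$. Le Cam's two-point argument gives
$$\mathfrak M\ge c/(Mn)\qquad\text{for all }M,n.$$
This proves the lower bounds in parts (iii) and (iv). It also allows us to assume that $M$ is large below.

*Step 2 (two priors).* Fix $\mu$ from Proposition IV.2. Constants in this step may depend on it. For a nonzero signed measure $\sigma$ of total mass zero, put
$$b=\Big\|\frac{d\sigma}{d\mu}\Big\|_\infty,\qquad\Delta=\big|\langle K_\mu,\Lambda_{B(\mu)}(H_\sigma)\rangle\big|,\qquad\chi^2=\int\frac{H_\sigma^2}{H_\mu}\,d\nu_n,$$
and assume $b<\infty$ and $\Delta>0$. We claim that
$$s:=\min\Big\{\frac{\Delta^2}{b^2},\frac\Delta{\chi\sqrt M}\Big\}\ge\frac C{\sqrt M}\quad\Longrightarrow\quad\mathfrak M\ge cs^2,\tag{12}$$
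where $\Delta/0=\infty$.

By (6), $\Delta\le Cb$. Put $t=cs/\Delta$ with $c$ small, so that $tb$ is small and $\mu'=\mu+t\sigma$ is a probability measure. Inequality (3) and a Taylor expansion of (2) give
$$B(\mu')=B(\mu)+tJ_\mu^{-1}\int T_{B(\mu)}\,d\sigma+O(t^2b^2).$$
Hence $B(\mu')$ lies well inside $\mathcal U$, and $|\theta(\mu')-\theta(\mu)|\ge s':=t\Delta/2$.

Draw the sources independently from $\mu$, or independently from $\mu'$. The chi-square divergence for one block is $t^2\chi^2\le1/M$. The two laws of the full data are therefore within total variation $\frac12\sqrt{e-1}<\frac23$. Under one of the priors, $\hat\theta$ misses that prior's value of $\theta$ by at least $s'/2$ with probability at least $1/6$.

By (3), $\mathbb E\|B(\mu_M)-B(\mu)\|^2\le C/M$ under $\mu$, and likewise under $\mu'$. Take the constant in the hypothesis of (12) large. Then, with probability at least $11/12$, we have $B(\mu_M)\in\mathcal U$ and $\theta(\mu_M)$ is within $s'/4$ of the prior's value. By (11), the loss is at least $cs^2$ with probability at least $1/12$. This proves (12).

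*Step 3 (the case $n<r(G)$).* The semialgebraic set $\mathcal C_n$ has empty interior, so its real Zariski closure $\mathcal V$ is a proper subset of $\mathbb R^E$. We use the classical argument for growth of secant varieties. If $\mathcal C_{n+1}\subset\mathcal V$, then taking closures gives $\mathcal V+z\subset\mathcal V$ for each $z\in\mathcal C_1$. Iterating gives $\mathcal C_d\subset\mathcal V$, which is impossible. So some polynomial $p$ vanishes on $\mathcal C_n$ but not on all of $\mathcal C_{n+1}$.

Let $\beta$ be a smooth probability density supported inside a box $\mathcal W_0$ as in Proposition IV.2. Integration by parts shows that
$$H=p^2\int\phi_w\,\beta(w)\,dw=\int\phi_w\,[p(2\partial)^2\beta](w)\,dw$$
is a probe. It equals $H_\sigma$ for $d\sigma=\tau^{-n/2}p(2\partial)^2\beta\,dw$. The total mass of $\sigma$ is $\int H\,d\nu_n=0$, and $\chi=0$. Proposition IV.2 supplies a prior with $\Delta>0$. Now (12) proves Theorem III.1(i).

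*Step 4 (the case $n<f(G)$: a peak outside $\mathcal C_n$).* It remains to prove the lower bound in Theorem III.2. It implies the one in Theorem III.1(ii), because $\mathcal W$ contains some small box $\mathcal W_h$. From here on, constants depend on $h$ only when they carry that subscript.

By (4), $\mathcal C_n\ne\mathcal C_d$ implies that there is $z_0\in\mathcal C_{n+1}\setminus\mathcal C_n$. Choose a continuous compactly supported $F$ with $0\le F\le3/4$, with $F=0$ on $\mathcal C_n$, and with $F(z_0)=3/4$. Put $\varepsilon=6^{-3}$.

Polynomials times $\phi_{w^\circ/6}$ are dense in $C_0([0,\infty)^E)$. Indeed, a finite measure annihilating them has a Laplace transform whose derivatives all vanish at one interior point, so the measure is zero. Hence there is a polynomial $p$, independent of $h$, with
$$|p\,\phi_{w^\circ/2}-F|\le\tfrac\varepsilon2\,\phi_{w^\circ/3}\quad\text{on }[0,\infty)^E.$$
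Rescale a fixed smooth probability density supported in $(-1,1)^E$ to a density $\beta_h$ on $\mathcal W_h$. Define
$$q_0=p\int\phi_{w/2}\,\beta_h(w)\,dw=\int\phi_{w/2}\,m_0(w)\,dw,\qquad m_0=p(4\partial)\beta_h,\qquad q=q_0^2.$$
For small $h$,
$$|q_0-F|\le\varepsilon\,\phi_{w^\circ/3}\ \text{ on }[0,\infty)^E,\qquad\|m_0\|_1+\|m_0\|_\infty\le h^{-C}.\tag{13}$$
Thus $0\le q\le1$ on the orthant and $q(z_0)\in[0.4,0.7]$. Also, $q$ and its derivatives decay exponentially there.

Fix a smooth $\psi\ge0$ that is supported in $[1/3,1]$ and positive on $[0.4,0.7]$. Multiply $\psi\circ q$ by a nonnegative smooth cutoff equal to $1$ near the compact set $\{z\ge0:q(z)\ge1/4\}$. The product is a probe, and it agrees with $\psi\circ q$ near the orthant. Proposition IV.2 gives a prior $\mu$ on $\mathcal W_h$ for which the functional
$$\ell(\eta)=\langle K_\mu,\Lambda_{B(\mu)}(\eta\circ q)\rangle$$
satisfies $\ell(\psi)\ne0$. By the chain rule in (5), $|\ell(\eta)|\le C_h\|\eta\|_{C^\kappa[0,1]}$.

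*Step 5 (a high power that does not cancel).* We approximate $\psi$ by incomplete polynomials in the sense of Lorentz [24]. Let $\psi_k$ be its Chebyshev partial sum of degree $k$ on $[0,1]$. Since $\psi$ is smooth, $\|\psi_k-\psi\|_{C^\kappa}$ decays faster than every power of $k$. Put
$$\Pi_k(t)=\sum_{i=k}^{4k}\binom{4k}it^i(1-t)^{4k-i}.$$
Then $0\le\Pi_k\le1$ on $[0,1]$, and Hoeffding's inequality gives $1-\Pi_k\le e^{-ck}$ on $[1/3,1]$. Markov's inequality on these two intervals shows that
$$\psi_k\Pi_k-\psi=(\psi_k-\psi)\Pi_k+\psi(\Pi_k-1)\to0\quad\text{in }C^\kappa[0,1].$$

The polynomial $\psi_k\Pi_k$ contains only powers $t^j$ with $k\le j\le5k$. It is uniformly bounded on $[0,1]$, so its Chebyshev coefficients are bounded. The shifted Chebyshev polynomial of degree $i$ has absolute coefficient sum at most $6^i$. Hence the absolute coefficients of $\psi_k\Pi_k$ sum to at most $C6^{5k}$. Since $\ell(\psi_k\Pi_k)\to\ell(\psi)\ne0$, every large $k$ admits some $j\in[k,5k]$ with
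$$|\ell(t^j)|\ge c_h6^{-5k}.\tag{14}$$

*Step 6 (the perturbation).* For this $j$, put $H(z)=q_0(z/j)^{2j}$. Expanding the product gives $H=\int\phi_w\,m_j(w)\,dw$, where $m_j$ is the image of $m_0^{\otimes2j}$ under averaging of the $2j$ arguments. By convexity, $m_j$ is supported in $\mathcal W_h$. By (13),
$$\|m_j\|_\infty\le(2j)^{|E|}\|m_0\|_\infty\|m_0\|_1^{2j-1}\le h^{-Ck}.$$

On the cone $\mathcal C_n$, (13) gives $H\le\varepsilon^{2j}\phi_{2w^\circ/3}$. Restricting the integral defining $H_\mu$ to $w\le w^\circ$ gives $H_\mu\ge c_h\phi_{w^\circ}$ there. Therefore
$$\Big(\int\frac{H^2}{H_\mu}\,d\nu_n\Big)^{1/2}\le C_h6^{-6k}.$$
By Cauchy–Schwarz, $\lambda=\int H\,d\nu_n$ obeys the same bound.

Set $\sigma=\tau^{-n/2}m_j\,dw-\lambda\mu$. It has total mass zero, and $H_\sigma=H-\lambda H_\mu$. By (6),
$$\langle K_\mu,\Lambda_{B(\mu)}(H_\sigma)\rangle=j^{(dn+1)/2}\ell(t^j)-\lambda\operatorname{tr}K_\mu.$$
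With (14), this shows that for large $k$,
$$\Delta\ge c_h6^{-5k},\qquad\chi\le C_h6^{-6k},\qquad b\le C_hh^{-Ck}.$$
The quantity in (12) thus satisfies $s\ge c_h\min\{h^{C_2k},6^k/\sqrt M\}$, with $C_2$ independent of $h$. Take the largest $k$ with $(6h^{-C_2})^k\le\sqrt M$. Then
$$s\ge c_h\,6^k/\sqrt M\ge c_h\,M^{-1/2+c/\log(1/h)}.$$
The hypothesis of (12) holds for large $M$, and the lower bound in Theorem III.2 follows. $\square$
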